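# The Phase–Communication Tradeoff of Top-$K$ Secure Aggregation with a Key Dealer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$K$ sparsification shortens the first message of secure aggregation. In the two-phase scheme of Tang, Zhu and Tang, however, removing the masks costs as much as it does for dense inputs. We determine how much additional phases can save. There are $N$ users with $K$-sparse inputs in $\mathbb F_q^L$, where $NK\le L$. At least $U$ users survive and at most $T$ collude, where $1\le T<U<N$. Keys come from a trusted dealer and may be arbitrarily long. Security is perfect and covers late messages. If $(q-1)L/K\ge N^4$, the optimal communication per user with $P\ge2$ phases is, within absolute constant factors,

$$\frac{N-T-1}{U-T}+k\Big(\frac U{U-T}\Big)^{1/k},\qquad k=\min\Big\{P-1,\ \ln\frac U{U-T}\Big\},$$

times the description length of one sparse input. For three phases over large fields of fixed characteristic, we find the exact capacity region. In that limit, with one dropout and $N-2$ colluders, a third phase lowers the optimum from $NK$ to about $\sqrt{2N}\,K$ symbols.

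## I. Introduction

Secure aggregation [2] lets the users of a federated learning system add their gradients without exposing them individually. To tolerate dropouts, a scheme usually has two phases: the users send masked inputs, and the survivors then remove the masks. For dense inputs, the optimal rates of both phases were found by Zhao and Sun [3] with a server and by Li *et al.* [4] without one. Sun [5] allowed unlimited interaction and found the capacity for dense inputs over private links, with neither a dealer nor dropouts.

Sparse inputs behave differently, because their sum can be $N$ times longer to describe than one input. Chen *et al.* [6] showed that one-shot secure summation forces every message to carry the entropy of the whole sum. Tang, Zhu and Tang [1] introduced information-theoretic aggregation of top-$K$ sparsified gradients. Their scheme sends only $K+\log_q\binom LK$ symbols per user in the first phase, but $L/(U-T)$ in the second. When $U-T$ is small, most of the benefit of sparsification is lost.

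In this paper, we ask how far this cost can fall with $P$ phases. We keep the arbitrary correlated keys allowed by the formulation of [1], and assume $1\le T<U<N$ and $NK\le L$.

- For every $P$, we give upper and lower bounds that match within an absolute constant when $(q-1)L/K\ge N^4$ (Theorems 1 and 3). With one dropout, $N-2$ colluders and fixed $P$, the cost is that of $\Theta(N^{1/(P-1)})$ sparse inputs.
- For $P=3$ and large fields of fixed characteristic, we determine the capacity region exactly (Theorems 2 and 4).

The lower bounds allow nonlinear schemes and keys of any length. The constructions use exponentially long keys from a dealer, whereas the users in [1] generate polynomial-size keys themselves.

Our first phase is the one-time truth table of Ishai *et al.* [7]. We also use ramp sharing [8], shuffled tables with secret pointers as in garbled circuits [9], linear compression of a sum [10], and the averaging argument behind Han's inequality [12]. The main new ingredient is a list of decoy inputs, which allows the aggregate to be shared with a privacy threshold below $T$.

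*Notation.* Let $[n]=\{1,\dots,n\}$, $[m:n]=\{m,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The complement of $\mathcal H\subseteq[N]$ is $\overline{\mathcal H}$, and $x_{\mathcal H}=(x_n)_{n\in\mathcal H}$. Entropies are in $q$-ary units.

## II. Problem Formulation

Let $\mathcal X$ be the set of vectors in $\mathbb F_q^L$ with at most $K$ nonzero entries. User $n\in[N]$ holds $x_n=\mathsf{TopK}(W_n)\in\mathcal X$ and a key $Z_n$. The keys are independent of the inputs and may be arbitrarily correlated. Write $S(x)=\sum_nx_n$. Throughout, $1\le T<U<N$ and $NK\le L$.

A dropout pattern is a chain $[N]=\mathcal U_0\supseteq\mathcal U_1\supseteq\dots\supseteq\mathcal U_P$ with $|\mathcal U_P|\ge U$.

**Masked-Input Phase:** Every user broadcasts a function of its input and key. The messages of $\mathcal U_1$ are delivered.

**Mask-Elimination Phases:** In phase $r\in[2:P]$, every user in $\mathcal U_{r-1}$ broadcasts a function of its input, its key, the earlier survivor sets and the messages delivered earlier. The messages of $\mathcal U_r$ are delivered.

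Two constraints must hold for every dropout pattern.

- **Correctness:** Every user in $\mathcal U_P$ recovers $\sum_{n\in\mathcal U_1}x_n$ without error.
- **Security:** For every $\mathcal A$ with $|\mathcal A|\le T$, the joint law of $Z_{\mathcal A}$ and all messages, delivered or not, depends on $x$ only through $x_{\mathcal A}$ and $\sum_{n\in\mathcal U_1}x_n$.

Security is equivalent to zero conditional mutual information under any input law with full support. As in [3], [4], it covers messages that arrive late. The definition in [1] omits these messages, and Remark 1 treats that case.

Messages in phase $r$ come from an alphabet of size $q^{\ell_r}$. Let $C_P$ be the infimum of $\ell_2+\dots+\ell_P$ over all schemes. Put

$$D=N-U,\qquad d=U-T,\qquad g_h=\max\{h-D,d\}\quad(h\in[N]),$$

$$\beta=\frac{N-T-1}{d},\qquad\gamma=\frac Ud,\qquad k=\min\{P-1,\ln\gamma\}.$$

Let $B(n)=\sum_{i\le K}\binom ni(q-1)^i$, so that $|\mathcal X|=B(L)$. Our bounds use the units

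$$\overline b=\log_q\big(2N\,B(L)\big),\qquad\underline b=\log_q\big(B(\lfloor L/N\rfloor)/N\big).$$

For exact results we fix $N,U,T,K,L$ and a prime $p$, and let $q=p^m$ with $m\to\infty$. A triple $(\rho_1,\rho_2,\rho_3)$ is *achievable* if some sequence of three-phase schemes has $\limsup\ell_r/K\le\rho_r$ for each $r$. The achievable triples form the *capacity region*.

## III. The Proposed Multi-Phase Sparse Secure Aggregation

### A. An Illustrated Example

Let $N=10$, $U=9$ and $T=8$, with $q$ large. Suppose for now that the dealer knows $x$. A one-time truth table removes this assumption, provided that the keys of any eight users reveal nothing about the other two inputs.

The aggregate takes about $10K$ symbols. The dealer can split it into shares of about $10K/3$ symbols, so that any nine shares determine it and any six reveal nothing. Seven or eight shares do leak.

The dealer therefore builds a table with one row for each tuple $\tilde x$ that differs from $x$ in at most three users. The row contains fresh shares of $S(\tilde x)$, but user $n$ receives its share only if $\tilde x_n=x_n$. The rows are shuffled. The position of the true row takes about $3K$ symbols and is shared privately against eight users. The users open this position in phase 2 and the true row in phase 3.

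Consider the coalition $[8]$. In a row that changes two or more of its inputs, it holds at most six shares and sees only noise. For each choice of $\tilde x_{[8]}$ with at most one change, the pair $(\tilde x_9,\tilde x_{10})$ runs through $\mathcal X^2$ exactly once. The coalition's table is thus independent of $(x_9,x_{10})$.

Mask elimination costs about $19K/3$ symbols. Section IV shows that a two-phase scheme needs about $9K$.

### B. General Construction

We build the scheme backward from its last phase.

*Ramp sharing.* Let $\mathbb K$ be a field with at least $N$ elements, and let $G\in[U]$. To *$G$-share* $s\in\mathbb K^G$, form a polynomial of degree below $U$ whose top $G$ coefficients are $s$ and whose other coefficients are uniform. The shares are its values at $N$ distinct points.

Any $U$ shares determine $s$. The shares of a set $\mathcal A$ with $|\mathcal A|\le U$ are uniform on a coset of a fixed subspace of dimension $\min\{|\mathcal A|,U-G\}$. This coset is a linear function $\psi_{\mathcal A}(s)$, with

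$$\operatorname{rank}\psi_{\mathcal A}=(|\mathcal A|-U+G)_+. \tag{1}$$

If $\mathcal A'\subseteq\mathcal A$, then $\psi_{\mathcal A'}$ is a function of $\psi_{\mathcal A}$. Using a field of characteristic two, we can $G$-share an element of $[M]$ with a share alphabet of size at most $2\max\{N,M^{1/G}\}$.

*Closing procedures.* In a *closing procedure*, a dealer who is told $x$ draws keys $\xi_1,\dots,\xi_N$. In each phase, every user broadcasts a function of its key and the earlier messages. We require three properties.

1. A message is the same whichever $U$ or more messages of each earlier phase were delivered.
2. Each user recovers $S(x)$ from its input, its key and any $U$ messages of each phase.
3. For $|\mathcal H|\ge N-T$, the joint law of $\xi_{\overline{\mathcal H}}$ and all messages depends only on $x_{\overline{\mathcal H}}$ and $S(x)$.

The procedure has *leakage* $(\varphi_{\mathcal H})_{|\mathcal H|\ge N-T}$ if the law of $\xi_{\overline{\mathcal H}}$ alone depends only on $x_{\overline{\mathcal H}}$ and $\varphi_{\mathcal H}(S(x))$. We require $\varphi_{\mathcal H'}$ to be a function of $\varphi_{\mathcal H}$ whenever $\mathcal H\subseteq\mathcal H'$.

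The procedure has *level* $G$ if it has the leakage in which $\varphi_{\mathcal H}$ is constant for $|\mathcal H|\ge D+G$ and is the identity otherwise. Since $D+d=N-T$, the keys of a procedure of level $d$ leak nothing.

#### 1) From level $d$ to an aggregation scheme

Take a closing procedure of level $d$, and give $\mathcal X$ any cyclic group law $\oplus$.

**Offline Phase:** The dealer draws independent uniform masks $z_n\in\mathcal X$. For each possible $\mathcal U_1$ and each $X'\in\mathcal X^{\mathcal U_1}$, it independently draws keys of the procedure for the input tuple

$$x'_n=X'_n\ominus z_n\quad(n\in\mathcal U_1),\qquad x'_n=0\quad(n\notin\mathcal U_1).$$

User $n$ receives $z_n$ and its own key from every draw.

**Masked-Input Phase:** User $n$ broadcasts $X_n=x_n\oplus z_n$. Thus $\ell_1=\log_q|\mathcal X|$.

**Mask-Elimination Phases:** The survivors run the procedure indexed by $(\mathcal U_1,X_{\mathcal U_1})$. They recover $\sum_{n\in\mathcal U_1}x_n$.

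*Security Analysis:* Fix $x$ and a coalition $\mathcal A$. The law of $(z_{\mathcal A},X_{[N]})$ depends only on $x_{\mathcal A}$. Conditioning on this pair fixes all masks, and the draws remain independent. By the level assumption, the coalition's part of each unused draw has a law determined by its index and $z_{\mathcal A}$. By property 3, its part of the used draw, together with all later messages, has a law determined by $x_{\mathcal A}$ and the aggregate. Hence the scheme is secure.

#### 2) Spending a phase to lower the level

Take a closing procedure with leakage $\varphi$. A *decoy list* of size $M$ assigns to each $x$ a multiset of $M$ pairs $(\mathcal E,\tilde x)$. In every pair, $\tilde x\in\mathcal X^N$ agrees with $x$ outside $\mathcal E$. One distinguished pair is $(\emptyset,x)$.

The *$\mathcal H$-type* of a pair is

$$\big(\mathcal E\setminus\mathcal H,\ \varphi_{\mathcal E\cup\mathcal H}(S(\tilde x))\big).$$

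The list is *balanced* if, whenever $|\mathcal H|\ge N-T$, the multiset of $\mathcal H$-types depends only on $x_{\overline{\mathcal H}}$.

Given a balanced list and $G\in[d:U]$, we form a new procedure. The dealer arranges the pairs as rows in uniformly random order. For each row $(\mathcal E,\tilde x)$, it independently draws keys of the old procedure for $\tilde x$. User $n$ receives its key in that row if $n\notin\mathcal E$, and a blank otherwise. The dealer also $G$-shares the position $\Lambda\in[M]$ of the distinguished row.

The users first broadcast their shares of $\Lambda$ and then run the old procedure on row $\Lambda$. Properties 1 and 2 are inherited.

*Security Analysis:* Fix $\mathcal H$ with $|\mathcal H|\ge N-T$. In row $(\mathcal E,\tilde x)$, the coalition $\overline{\mathcal H}$ sees blanks on $\mathcal E\setminus\mathcal H$ and keys on $\overline{\mathcal E\cup\mathcal H}$. The law of this observation is determined by $x_{\overline{\mathcal H}}$ and the type of the row. By balance and the shuffle, the law of the coalition's entire table depends only on $x_{\overline{\mathcal H}}$.

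If $|\mathcal H|\ge D+G$, the coalition holds at most $U-G$ shares of $\Lambda$. These are uniform and independent of the table.

For property 3, condition on $\Lambda$, which is uniform. Three objects are then independent:

- The shares of $\Lambda$. Their law does not involve $x$.
- The coalition's part of row $\Lambda$, with the later messages. The old property 3 applies to these.
- Its part of the other rows. These are in random order, and their types are those of the whole list minus one copy of $(\emptyset,\varphi_{\mathcal H}(S(x)))$.

Each law is determined by $x_{\overline{\mathcal H}}$ and $S(x)$. We have therefore obtained a closing procedure of level $G$, at the cost of one phase in which the users send $G$-shares of an element of $[M]$.

#### 3) Hamming balls as decoy lists

Suppose that the old procedure has level $G'$. List every $\tilde x$ that differs from $x$ in fewer than $D+G'$ users, and let $\mathcal E$ be the set of those users. Then $M\le(N|\mathcal X|)^{D+G'}$.

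To check balance, fix $\mathcal Q\subseteq\overline{\mathcal H}$ and consider the pairs with $\mathcal E\setminus\mathcal H=\mathcal Q$.

- If $|\mathcal Q\cup\mathcal H|<D+G'$, then $\tilde x_{\mathcal H}$ is unrestricted. The set of tuples $\tilde x$ does not depend on $x_{\mathcal H}$.
- Otherwise $\varphi_{\mathcal Q\cup\mathcal H}$ is constant. Only the number of pairs matters, and it does not depend on $x$.

Now choose integers $d=G_1\le\dots\le G_j\le G_{j+1}=U$. The aggregate takes at most $|\mathcal X|^{D+U}$ values. Giving the users $G_j$-shares of it, which they then broadcast, is a closing procedure of level $G_j$. Apply step 2 repeatedly to reach the levels $G_{j-1},\dots,G_1$, and then apply step 1. The resulting scheme has $j+1$ phases, with

$$\ell_{i+1}\le\overline b\,\frac{D+G_{i+1}}{G_i},\qquad i\in[j].$$

*Performance Analysis:* Since $\gamma^{1/k}\ge e$, the integer $\alpha=\lceil\gamma^{1/k}\rceil$ satisfies $3\le\alpha\le\frac43\gamma^{1/k}$. Take $j=\lceil\log_\alpha\gamma\rceil\le P-1$ and $G_i=d\alpha^{i-1}$ for $i\le j$. Any remaining phases are empty.

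We have $\sum_iD/G_i\le3D/(2d)$. Using $\alpha^t\le1+t\alpha$ for $t\in[0,1]$ on the last ratio gives

$$\sum_iG_{i+1}/G_i\le1+\alpha\log_\alpha\gamma\le1+\tfrac43k\gamma^{1/k}.$$

Finally, $\beta=(D+d-1)/d\ge\max\{1,D/d\}$. This proves the following.

**Theorem 1.** *Let $1\le T<U<N$, $NK\le L$ and $P\ge2$. Over every finite field there is a $P$-phase scheme with $\ell_1=\log_q|\mathcal X|$ and*

$$\ell_2+\dots+\ell_P\le\overline b\,\Big(\tfrac52\beta+\tfrac43k\gamma^{1/k}\Big).$$

### C. An Optimal Three-Phase Construction

Hamming balls treat a coalition above the privacy threshold as if it learned the whole aggregate. By (1), it learns only a part. Balancing only that part gives a shorter list.

Fix $\mu\in[0:N-1]$ and $G\in[d:U-1]$. Let $\mathbb K$ have $\kappa=p^{\lceil m/G\rceil}\ge L$ elements, and embed $\mathbb F_q$ additively in $\mathbb K^G$. It suffices to handle the larger input set of $L\times G$ matrices over $\mathbb K$ with at most $K$ nonzero rows. This set still gives $\ell_1=K+o(1)$.

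Let $\mathbf A_j$ be the $jK\times L$ Vandermonde matrix on $L$ fixed distinct points of $\mathbb K$.

**Last Phase:** Write $S=S(x)$. The dealer prepares three items.

- Every user receives $\mathbf A_\mu S$.
- Each of the other $(N-1-\mu)K$ rows of $\mathbf A_{N-1}S$ is independently $G$-shared.
- For each $n$, the row support of $S-x_n$ is encrypted with an $L$-bit one-time pad given to user $n$. The resulting $NL$ bits are $d$-shared.

All shares are broadcast, so $\ell_3=(N-1-\mu)K/G+o(1)$. User $n$ learns $\mathbf A_{N-1}(S-x_n)$ and the support of $S-x_n$, which has at most $(N-1)K$ rows. These determine $S$. Property 3 holds because the other users' ciphertexts are uniform, while the coalition's own supports are functions of its inputs and $S$.

This closing procedure has the linear leakage

$$\varphi_{\mathcal H}(S)=\big(\mathbf A_\mu S,\ \psi_{\overline{\mathcal H}}\text{ applied to each row of }\mathbf A_{N-1}S\big).$$

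Let $\mathcal M_{\mathcal J}$ be the space of matrices supported on the rows $\mathcal J$. Suppose that $|\mathcal E|\ge N-T$ and $|\mathcal J|=jK$. By (1), $\psi_{\overline{\mathcal E}}$ has rank $t=(G-g_{|\mathcal E|})_+$. After a change of basis of $\mathbb K^G$, it selects $t$ coordinates. Hence

$$\dim\varphi_{\mathcal E}(\mathcal M_{\mathcal J})=K\big[t\min\{j,N-1\}+(G-t)\min\{j,\mu\}\big].$$

Define

$$e_j=KG\min\{j,\mu\}+K\sum_{\mu<h\le j}(G-g_h)_+.$$

Since $g_h$ is nondecreasing, comparing increments in $j$ shows that

$$e_j-\dim\varphi_{\mathcal E}(\mathcal M_{\mathcal J})\ \text{ is nonnegative and nondecreasing for }0\le j\le|\mathcal E|. \tag{2}$$

**Decoy List:** Balance is a no-signaling condition, and such conditions have a familiar description by signed mixtures [11]. We write down a signed solution and then choose its coefficients so that its visible part is nonnegative.

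For $\mathcal F\subseteq[N]$ and $|\mathcal J|=|\mathcal F|K$, let $\eta_{\mathcal F,\mathcal J}$ be the uniform measure of total mass $\kappa^{e_{|\mathcal F|}}$ on the coset

$$\sum_{n\notin\mathcal F}x_n+\mathcal M_{\mathcal J}.$$

Put $\eta_{\mathcal F}=\sum_{\mathcal J}\eta_{\mathcal F,\mathcal J}$. This measure does not depend on $x_{\mathcal F}$, and $\eta_\emptyset$ is the unit mass at $S(x)$.

Write $\varphi(\eta)$ for the image of a measure. For $\mathcal F\subseteq\mathcal E$ and $|\mathcal E|\ge N-T$,

$$\varphi_{\mathcal E}(\eta_{\mathcal F,\mathcal J})\ \text{ is integer valued and at most }\ \varphi_{\mathcal E}(\eta_{\mathcal E})\ \text{ pointwise}. \tag{3}$$

Indeed, its atoms have mass $\kappa^{e_{|\mathcal F|}-\dim\varphi_{\mathcal E}(\mathcal M_{\mathcal J})}$, an integer by (2). Choose $\mathcal J'$ of size $|\mathcal E|K$ containing $\mathcal J$ and the supports of the inputs in $\mathcal E\setminus\mathcal F$. The coset of $\eta_{\mathcal E,\mathcal J'}$ contains that of $\eta_{\mathcal F,\mathcal J}$, and by (2) its image has atoms at least as heavy.

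Let $h_0=N-T$. Define integers $\epsilon_j$ by $\epsilon_0=1$, $\epsilon_1=\dots=\epsilon_{h_0-1}=0$ and

$$\sum_{i=0}^{h_0}\binom{h_0}{i}\epsilon_{j+i}=0\qquad(j\ge0). \tag{4}$$

For $h\ge h_0$, define $c_h=|\epsilon_h|+2^{N+L}\sum_{h_0\le i<h}c_i$. None of these numbers depends on $q$. Set

$$\nu_{\mathcal E}=\epsilon_{|\mathcal E|}\,\eta_\emptyset+\sum_{\mathcal F\subseteq\mathcal E,\ |\mathcal F|\ge h_0}(-1)^{|\mathcal E\setminus\mathcal F|}\,c_{|\mathcal F|}\,\eta_{\mathcal F}.$$

Then $\nu_\emptyset=\eta_\emptyset$, and $\nu_{\mathcal E}=0$ for $0<|\mathcal E|<h_0$. Let $|\mathcal E|\ge h_0$. There are at most $2^{N+L}$ pairs $(\mathcal F,\mathcal J)$, so by (3) the term $c_{|\mathcal E|}\eta_{\mathcal E}$ dominates all other terms together after applying $\varphi_{\mathcal E}$. Thus $\varphi_{\mathcal E}(\nu_{\mathcal E})$ is a nonnegative integer measure supported within $\varphi_{\mathcal E}(\eta_{\mathcal E})$.

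For each unit of its mass at a point $y$, list one pair $(\mathcal E,\tilde x)$ with $\tilde x_{\overline{\mathcal E}}=x_{\overline{\mathcal E}}$ and $\varphi_{\mathcal E}(S(\tilde x))=y$. Such a tuple exists because a matrix supported on $|\mathcal E|K$ rows is a sum of $|\mathcal E|$ inputs. Finally, add the pair $(\emptyset,x)$.

*Security Analysis:* We verify balance. Fix $|\mathcal H|\ge h_0$ and $\mathcal Q\subseteq\overline{\mathcal H}$. The types with first component $\mathcal Q$ are counted by the image under $\varphi_{\mathcal Q\cup\mathcal H}$ of

$$\sum_{\mathcal I\subseteq\mathcal H}\nu_{\mathcal Q\cup\mathcal I}. \tag{5}$$

The coefficient of $\eta_\emptyset$ in (5) vanishes: sum first over the subsets of $h_0$ fixed elements of $\mathcal H$, and apply (4). If $|\mathcal F|\ge h_0$ and some $n\in\mathcal H$ is missing from $\mathcal F$, the terms with $n\in\mathcal I$ cancel those with $n\notin\mathcal I$. Only measures $\eta_{\mathcal F}$ with $\mathcal F\supseteq\mathcal H$ remain, and they do not depend on $x_{\mathcal H}$. The list is therefore balanced.

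*Performance Analysis:* For $\mathcal H=[N]$, the sum (5) equals $c_N\eta_{[N]}$. The list thus has size $M=c_N\binom L{NK}\kappa^{e_N}$. Step 2 with sharing parameter $d$, followed by step 1, gives a three-phase scheme with $\ell_2=e_N/(Gd)+o(1)$. The pair $(\ell_2,\ell_3)/K$ tends to

$$\mathbf p(\mu,G)=\left(\frac1d\Big[\mu+\sum_{h=\mu+1}^{N-1}\Big(1-\frac{g_h}G\Big)_+\Big],\ \ \frac{N-1-\mu}G\right).$$

To obtain convex combinations, split the additive group $\mathbb F_p^m$ into direct summands and run an independent scheme on each.

Let $\mathcal R$ be the set of pairs that are coordinatewise at least some convex combination of the points $\mathbf p(\mu,G)$, for $\mu\in[0:N-1]$ and $G\in[d:U-1]$.

**Theorem 2.** *Let $1\le T<U<N$ and $NK\le L$. Over large fields of fixed characteristic, every triple with $\rho_1\ge1$ and $(\rho_2,\rho_3)\in\mathcal R$ is achievable.*

## IV. Converse

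Suppose that user $N$ drops out just after phase 1. For fixed keys and fixed other inputs, its single message determines the aggregate and hence $x_N$. Therefore $\ell_1\ge\log_q|\mathcal X|$. It remains to bound the later phases, and we may assume $\underline b>0$.

### A. The Progress Made in One Phase

Choose $N$ disjoint blocks of $\lfloor L/N\rfloor$ coordinates. For each block, independently draw a uniform element of $\mathcal X$ supported on it. Assign these vectors to the users in uniformly random order. The inputs are then exchangeable, and

$$H(x_N\mid x_{[N-1]})\ge\underline b+\log_qN,\qquad H(x_N\mid S(x))\le\log_qN. \tag{6}$$

The first bound follows by conditioning on the order. The second holds because the sum determines all $N$ vectors.

Use the pattern $\mathcal U_1=[N]$ and $\mathcal U_2=\dots=\mathcal U_P=[U]$. Let $\Pi_r$ denote the messages delivered in phases $1,\dots,r$. All entropies below are averaged over the $U!$ ways of numbering the users in $[U]$. Security has the following consequence.

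**(E)** For $a\le T$, the joint law of $(x,Z_{[a]},\Pi_P)$ is invariant under permutations of $x_{a+1},\dots,x_N$.

For $h\in[N-1]$, put $a_h=\min\{N-h,T\}=U-g_h$ and

$$V_h=(x_{[N-h]},Z_{[a_h]}),\qquad v_r(h)=H(x_N\mid V_h,\Pi_r).$$

Note that $V_{h'}$ contains $V_h$ when $h'\le h$. User 1 decodes the sum, so (6) gives $v_P(h)\le\log_qN$.

For $n>a_h$, security for $\mathcal U_1=[N]\setminus\{n\}$ shows that the law of $Z_{[a_h]}$ and all first-phase messages does not depend on $x_n$. These variables are therefore independent of the remaining inputs given $x_{[a_h]}$. By (6), $v_1(h)\ge\underline b+\log_qN$.

Let $u_r(h)$ be $(v_r(h)-\log_qN)/\underline b$, truncated to $[0,1]$. Then $u_1\equiv1$ and $u_P\equiv0$.

We claim that for every $r\ge2$ and every nondecreasing $\chi:[N-1]\to[N-1]$ with $\chi(h)\le h$,

$$\frac{\ell_r}{\underline b}\ \ge\ \sum_{h=1}^{N-1}\frac{\big(u_{r-1}(\chi(h))-u_r(h)\big)_+}{g_{\chi(h)}}. \tag{7}$$

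To prove this, condition everything on $\Pi_{r-1}$, and let $Y_n$ be the phase-$r$ message of user $n$. Put $V_h^+=(V_h,x_{N-h+1})$. For $V\in\{V_h,V_h^+\}$ and $a_h\le a<U$, define

$$\Gamma(V,a)=\frac{H(Y_{[U]}\mid V,Y_{[a]})}{U-a}=\frac1{U-a}\sum_{i=a}^{U-1}H(Y_{i+1}\mid V,Y_{[i]}).$$

The summands are nonincreasing in $i$, because

$$H(Y_{i+2}\mid V,Y_{[i+1]})\le H(Y_{i+2}\mid V,Y_{[i]})=H(Y_{i+1}\mid V,Y_{[i]}).$$

For the equality, exchange the numbers of users $i+1$ and $i+2$. This may change which inputs outside $[a_h]$ occur in $V$, but by (E) that does not affect the entropy. Hence $\Gamma(V,a)$ is nonincreasing in $a$.

Put $t_h=a_{\chi(h)}\ge a_h$. Both $V_h$ and $Y_{[t_h]}$ are functions of $V_{\chi(h)}$. Therefore

$$\begin{aligned}\big(v_{r-1}(\chi(h))-v_r(h)\big)_+&\le I(x_N;Y_{[U]}\mid V_h,Y_{[t_h]})\\&=g_{\chi(h)}\big[\Gamma(V_h,t_h)-\Gamma(V_h^+,t_h)\big],\end{aligned}$$

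where the equality uses (E) to replace $x_N$ by $x_{N-h+1}$.

For $h\ge2$, we have $t_{h-1}\ge t_h$, and $V_{h-1}$ contains $V_h^+$. Thus

$$\Gamma(V_h^+,t_h)\ge\Gamma(V_h^+,t_{h-1})\ge\Gamma(V_{h-1},t_{h-1}).$$

The bracketed differences therefore sum to at most $\Gamma(V_{N-1},t_{N-1})\le\ell_r$. Truncation cannot increase the positive part of a difference, so (7) follows.

### B. Any Number of Phases

For real $t\in[d,U)$, let $f_r(t)=u_r(D+\lfloor t\rfloor)$. Define

$$\Phi_r=\int_d^U\big(1-f_r(t)\big)\frac{\mathrm dt}t,\qquad\delta_r=\frac1d\sum_{h<N-T}\big(u_{r-1}(h)-u_r(h)\big).$$

Then $\Phi_1=0$, $\Phi_P=\ln\gamma$ and $\sum_{r\ge2}\delta_r=\beta$.

Fix $\lambda\ge1$. For $\theta\in[0,1)$, apply (7) with $\chi(h)=h$ for $h<N-T$ and

$$\chi(D+g)=D+\max\{d,\lfloor(g+\theta)/\lambda\rfloor\},\qquad g\in[d:U-1].$$

Among the latter terms, keep those with $t=g+\theta\ge\lambda d$. Their denominators are at most $t/\lambda$. Integrating over $\theta$ gives

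$$\frac{\ell_r}{\underline b}\ge\delta_r+\lambda\int_{\lambda d}^U\big(f_{r-1}(t/\lambda)-f_r(t)\big)_+\frac{\mathrm dt}t,$$

where the integral is zero if $\lambda d\ge U$.

The range $t<\lambda d$ contributes at most $\ln\lambda$ to $\Phi_r$. On the remaining range,

$$1-f_r(t)\le1-f_{r-1}(t/\lambda)+\big(f_{r-1}(t/\lambda)-f_r(t)\big)_+.$$

It follows that

$$\Phi_r\le\Phi_{r-1}+\ln\lambda+\frac1\lambda\Big(\frac{\ell_r}{\underline b}-\delta_r\Big).$$

Summing over $r$ yields

$$C_P\ge\underline b\,\big[\beta+\lambda\big(\ln\gamma-(P-1)\ln\lambda\big)\big].$$

Take $\lambda=\gamma^{1/k}/e$, which equals $1$ when $k=\ln\gamma$. For either value of $k$, the bracket equals $\beta+k\gamma^{1/k}/e$.

To compare the two units, put $\tau=(q-1)L/K$. The usual binomial estimates give $B(L)\le(e\tau)^K$ and $B(\lfloor L/N\rfloor)\ge(\tau/(2N))^K$. If $\tau\ge N^4$, then, since $N\ge3$,

$$\tfrac14K\log_q\tau\le\underline b\le\log_q|\mathcal X|\le\overline b\le\tfrac74K\log_q\tau.$$

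Together with Theorem 1, this proves the tradeoff.

**Theorem 3.** *Let $1\le T<U<N$, $NK\le L$ and $P\ge2$. Over every finite field,*

$$C_P\ge\underline b\,\Big(\beta+\tfrac1ek\gamma^{1/k}\Big).$$

*If also $(q-1)L/K\ge N^4$, then, with absolute implied constants,*

$$C_P=\Theta\Big(\big(\beta+k\gamma^{1/k}\big)\log_q|\mathcal X|\Big).$$

### C. Three Phases

Let $P=3$ and put $s_h=\max_{i\le h}u_2(i)/g_i$. Both $s_h$ and the smallest maximizer are nondecreasing in $h$. Apply (7) to phase 2 with $\chi\equiv1$, and to phase 3 with $\chi(h)$ equal to that maximizer. Since $u_2(h)\le\min\{1,g_hs_h\}$,

$$\frac{\ell_2}{\underline b}\ge\frac1d\sum_h(1-g_hs_h)_+,\qquad\frac{\ell_3}{\underline b}\ge\sum_hs_h.$$

For any $\omega>0$, it follows that

$$\frac{d\ell_2+\omega\ell_3}{\underline b}\ge\sum_hJ_h(s_h),\qquad J_h(s)=(1-g_hs)_++\omega s.$$

Let $\mu$ be the number of $h\in[N-1]$ with $g_h\le\omega$. For $h\le\mu$, we have $J_h(s_h)\ge1$. For $h>\mu$, the function $J_h$ decreases up to $1/g_h$ and increases afterward.

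For $h>\mu$, consider the closed interval with endpoints $s_h$ and $1/g_h$. One endpoint is nondecreasing in $h$ and the other is nonincreasing, so any two of these intervals meet. They therefore have a common point $s$, and $J_h(s)\le J_h(s_h)$ for all $h>\mu$.

The convex piecewise linear function $\sum_{h>\mu}J_h$ attains its minimum at a breakpoint $1/G$ with $G\in[d:U-1]$. If $\mu=N-1$, take any such $G$. Hence

$$\frac{d\ell_2+\omega\ell_3}{\underline b}\ge\mu+\sum_{h>\mu}J_h(1/G)=(d,\omega)\cdot\mathbf p(\mu,G).$$

Such a bound holds for every $\omega>0$. By the separating hyperplane theorem, $(\ell_2,\ell_3)/\underline b\in\mathcal R$. As $q\to\infty$, both $\underline b$ and $\log_q|\mathcal X|$ tend to $K$. This matches Theorem 2.

**Theorem 4.** *Let $1\le T<U<N$ and $NK\le L$. Over large fields of fixed characteristic, the three-phase capacity region is*

$$\{(\rho_1,\rho_2,\rho_3):\ \rho_1\ge1,\ (\rho_2,\rho_3)\in\mathcal R\}.$$

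*In particular, the minimum of $\rho_1+\rho_2+\rho_3$ is*

$$1+\beta+\min_{G\in[d:U-1]}\left\{\frac TG+\frac{(G-d)(G-d+1)}{2dG}\right\}.$$

The last formula is the case $\omega=d$, for which $\mu=N-T$.

*Remark 1 (Security without Late Messages).* Suppose that security covers only delivered messages, as in [1]. The constructions remain valid, and the lower bounds hold with $N-1$ in place of $N$. To see this, run the converse with $\mathcal U_1=[N-1]$. Late messages were used only to show that the first-phase view does not depend on an honest input $x_n$. The view $(Z_{\mathcal A},X_{[N-1]})$ does not involve $x_N$. By security for $\mathcal U_1=[N]$, it has the same law for $(x_n,x_N)=(y,0)$ and for $(0,y)$. Hence it does not depend on $x_n$ either.

*Remark 2 (Two Phases).* In the same large-field limit, setting $\rho_3=0$ gives $\rho_2\ge(N-1)/d$. The last-phase procedure of Section III-C attains this with $\mu=0$ and $G=d$, since it already has level $d$. Thus the scheme of [1] is nearly optimal among two-phase schemes when $L=NK$, and a large improvement there requires another phase.

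### D. Numerical Comparison

The table gives the total number of symbols sent per user for $K=0.01L$, in the large-field limit.

| $(N,U,T)$ | Scheme of [1] | Two-phase optimum | Three-phase optimum |
|---|---|---|---|
| $(10,5,3)$ | $51K$ | $5.5K$ | $5.125K$ |
| $(100,99,98)$ | $101K$ | $100K$ | $15.5K$ |

The first row uses the experimental parameters of [1], and almost all of its gain comes from compressing the aggregate. In the second row, almost all of the gain comes from the third phase. For $U=N-1$ and $T=N-2$, Theorem 4 gives a total of $(\sqrt{2N}+O(1))K$ symbols.

## V. Conclusion

We studied top-$K$ secure aggregation with dropouts, dealer-supplied keys and $NK\le L$. We determined the optimal communication for every number of phases up to an absolute constant, provided that $(q-1)L/K\ge N^4$. For three phases over large fields of fixed characteristic, we determined the capacity region exactly. Extra phases help most when few users drop out and nearly all survivors may collude. We have not determined the exact region for four or more phases, nor whether the same savings are possible with short keys or without a dealer.
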